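\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\w}{{\bf w}}
\newcommand{\tw}{\tilde{\bf w}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\e}{{\bf e}}
\newcommand{\f}{{\bf f}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bb}{{\bf b}}
\newcommand{\R}{{\bf R}}
\newcommand{\hR}{\hat{\bf R}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\zeroset}{\mathcal{C}_0}
\newcommand{\largeset}{\mathcal{C}_L}
\newcommand{\smallset}{\mathcal{C}_S}
\newcommand{\erasedset}{\mathcal{C}_E}

\begin{document}
\title{Steady State Distribution of the $l_0$-RLS Adaptive Filter for White and Colored Inputs}
\author{Claude}
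\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the steady state distribution of the $l_0$-RLS filter on a tapped delay line, without the independence, constant gain, Gaussian, sign and attraction range assumptions of earlier analyses. As the forgetting factor $\lambda$ tends to one, the weights follow an explicit Gibbs law, uniformly in the unknown system. For noise with all moments finite, the Wasserstein error is $(1-\lambda)^{1-o(1)}$ per tap for white input, and the mean square deviation is obtained with relative error $(1-\lambda)^{1/2-o(1)}$ for colored input. Both exponents are optimal. The results correct the known mean and mean square formulas at leading order.
\end{abstract}
{\bf Index terms}--Sparse Systems, $l_0$-RLS, Mean Square Deviation, Gibbs Distribution, Strong Approximation.

\section{Introduction}
A sparse impulse response can be identified more accurately if the adaptive filter pulls its small weights towards zero. The $l_0$-LMS filter \cite{Mei} does this with a continuous surrogate for the number of nonzero taps, and the $l_0$-RLS filter \cite{Tanc} adds the same surrogate to the recursive least squares (RLS) cost. The resulting update is discontinuous and has a random gain matrix, which makes it hard to analyze.

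Following the treatment of $l_0$-LMS in \cite{Su}, Das, Mukhopadhyay and Chakraborty \cite{Das} (see also \cite{Muk}) derived the steady state mean and mean square deviation (MSD) of $l_0$-RLS for white input. They assume that the regressor is independent of the weights, that the gain matrix is deterministic, that the zero taps are Gaussian, and that the weights keep their signs and stay on one side of the attraction boundary. A later model of $l_1$-RLS \cite{Gao} allows colored input, but it also assumes independence and Gaussianity and neglects the fluctuation of the gain. None of these works bounds the resulting error. Rigorous Wasserstein bounds for constant step size stochastic approximation are known when the mean field is smooth \cite{Wang} or contractive \cite{ZX}. They do not cover the jump of the zero attractor.

In this paper we analyze the recursion itself, on the parameter range in which the formulas of \cite{Das} are stable. Theorem~\ref{th:law} shows that the weights are close to an explicit Gibbs law, which has the form of a Bayesian lasso posterior \cite{PC} with the minimax concave penalty \cite{Zhang} in place of the $l_1$ norm. For white input, Theorems~\ref{th:mean} and \ref{th:white} then correct \cite{Das} in three ways. Taps below a threshold are erased. The bias of the small taps raises the variance of the large taps, through a term that depends on the delay line structure. The zero taps are not Gaussian, and their MSD can exceed the predicted value by the factor $4/\pi$. Theorem~\ref{th:color} gives the MSD for colored input and shows when it matches that of an RLS filter which knows the support. Proposition~\ref{pr:sharp} shows that the exponents and the parameter range cannot be improved in general.

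The proof passes a strong approximation of the noise through a Lipschitz solution map, a strategy that goes back to Kurtz \cite{Kurtz}. The main point is that the random gain, the dependence of the data and the discrete time can all be treated as small perturbations of the \emph{argument} of the attractor. The filter is Lipschitz stable under such perturbations, although the attractor is discontinuous.

\section{The $l_0$-RLS Algorithm in Brief}
Let $\x(n)=[x(n),\dots,x(n-N+1)]^T$ and $d(n)=\x^T(n)\w_0+v(n)$, and put $\mu=1-\lambda$. The filter of \cite{Tanc}, in the form studied in \cite{Das}, is
\begin{align}
\w(n)&=\w(n-1)+\bP(n)\x(n)\big[d(n)-\x^T(n)\w(n-1)\big]+\beta\bP(n)g(\w(n-1)),\label{eq:alg}\\
\bP^{-1}(n)&=\lambda\bP^{-1}(n-1)+\x(n)\x^T(n),\label{eq:P}
\end{align}
with $\bP(-1)=\delta\bI$, $\delta>0$, and a deterministic $\w(-1)$. Here $\beta=\gamma\mu\ge0$, where $\gamma$ is the regularization parameter, which may depend on $\lambda$. The attractor $g$ acts on each coordinate, and $g=-\rho'$ away from zero, where for a parameter $\alpha>0$
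\[
g(t)=\begin{cases}\alpha^2t-\alpha\sgn(t),&|t|\le1/\alpha,\\0,&|t|>1/\alpha,\end{cases}
\qquad
\rho(t)=\begin{cases}\alpha|t|-\alpha^2t^2/2,&|t|\le1/\alpha,\\1/2,&|t|>1/\alpha.\end{cases}
\]
It satisfies
\begin{equation}\label{eq:g}
|g(t)|\le\alpha,\qquad g(t)-g(t')\le\alpha^2(t-t')\quad\text{for }t\ge t'.
\end{equation}
We write $\tw(n)=\w(n)-\w_0$, $\R=E[\x(n)\x^T(n)]$, $\sigma_x^2=E[x^2(n)]$ and $\hR(n)=\mu\bP^{-1}(n)$. The Euclidean and operator norms are denoted by $|\cdot|$, and $\|X\|_s=(E|X|^s)^{1/s}$. The MSD is $D(n)=E|\tw(n)|^2$. The Wasserstein distance $\W_s$ between two laws is the infimum of $\|X-Y\|_s$ over their couplings, and a random vector may stand for its law. We will use that
\begin{equation}\label{eq:W}
|EX-EY|\le\W_s(X,Y),\qquad \big|\|X-{\bf c}\|_s-\|Y-{\bf c}\|_s\big|\le\W_s(X,Y)
\end{equation}
for every constant vector ${\bf c}$.

\section{Convergence Analysis}
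Our assumptions concern only the data and the parameters.
\begin{enumerate}
\item The input is $x(n)=\sum_{j\ge0}a_j\nu(n-j)$, where $a_0\ne0$, $\sum_j|a_j|<\infty$, and the $\nu(n)$, $n\in\mathbb Z$, are i.i.d.\ with mean zero, variance one and all moments finite. We call the input \emph{white} if $a_j=0$ for $j\ge1$.
\item The noise $v(n)$ is i.i.d.\ and independent of the input, with mean zero, variance $\sigma_v^2>0$ and $E|v(n)|^q<\infty$ for some $q>2$.
\item $\beta\alpha^2\le(1-\eta)\lambda_{\min}(\R)$ for some $\eta\in(0,1)$.
\end{enumerate}
Assumption 1 covers binary, Gaussian and stable ARMA inputs. In the white case it asks for more than the whiteness stated in \cite{Das}. Assumption 3 is, with a margin $\eta$, the stability condition $\lambda'<1$ of \cite{Das}, since there $\lambda'=\lambda+\mu\beta\alpha^2/\sigma_x^2$.

Fix $\vartheta$ with $1/q<\vartheta<1/2$. If the noise has all moments, $\vartheta$ can be arbitrarily small. In Theorem~\ref{th:law} and its proof, the positive constants $c,C,\mu_0$ depend only on $N,\eta,q,\vartheta$ and the laws of the input and the noise. They do not depend on $\lambda,\alpha,\beta,\w_0$ or the initialization. The length $N$ is fixed, and our constants may grow exponentially with it.

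\subsection{Convergence in Distribution}
Consider the penalized cost
\[
F(\w)=\tfrac12(\w-\w_0)^T\R(\w-\w_0)+\beta\sum_{k=0}^{N-1}\rho(w_k).
\]
By \eqref{eq:g} and assumption 3, $F$ is strongly convex with modulus $\eta\lambda_{\min}(\R)$. Let $\w^*$ be its minimizer, and define the probability law $\G$ and its MSD by
\begin{equation}\label{eq:G}
\G(d\w)\propto\exp\Big(-\frac{2F(\w)}{\mu\sigma_v^2}\Big)d\w,\qquad D_\G=\int|\w-\w_0|^2\,\G(d\w).
\end{equation}
For white input, $F(\w)=\sum_kF_k(w_k)$ with $F_k(t)=\sigma_x^2(t-w_{0,k})^2/2+\beta\rho(t)$. In this case let $\bb=\w^*-\w_0$, put $b_l=0$ for $l\notin\{0,\dots,N-1\}$, and define
\begin{equation}\label{eq:sk}
\sigma_k^2=\sigma_v^2+\frac{\operatorname{Var}(x^2(0))}{\sigma_x^2}\,b_k^2+\sigma_x^2\sum_{l=1}^{N-1}(b_{k-l}+b_{k+l})^2,
\qquad
\G_k(dt)\propto\exp\Big(-\frac{2F_k(t)}{\mu\sigma_k^2}\Big)dt.
\end{equation}
Since $\rho$ is $\alpha$-Lipschitz, $|b_k|\le\alpha\beta/\sigma_x^2$. The value of $b_k$ is given in \eqref{eq:b} below.

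\begin{theorem}\label{th:law}
Let assumptions 1--3 hold and let $\mu\le\mu_0$.

(a) If the input is white, then for every tap $k$,
\[
\limsup_{n\to\infty}\W_2(w_k(n),\G_k)\le C(1+\alpha\beta)\mu^{1-\vartheta}.
\]

(b) For every input, white or colored,
\[
\limsup_{n\to\infty}\W_2(\w(n),\G)\le C\mu^{1/2-\vartheta}\sqrt{D_\G}+C(1+\alpha\beta)\mu^{1-\vartheta}.
\]
\end{theorem}

The factor $1+\alpha\beta$ is bounded when $\alpha\ge1$, by assumption 3. The proof uses only the properties \eqref{eq:g} of $g$. It therefore also covers the exact exponential penalty $1-e^{-\alpha|t|}$ and the penalty $\alpha|t|$ of $l_1$-RLS. For the latter only the product $\alpha\beta$ matters, so assumption 3 is no restriction.

We need four lemmas. Fix $p\in(2,q)$ and $\varepsilon>0$ with $1/p+2\varepsilon\le\vartheta$. The first lemma replaces the constant gain assumption. Bounds of this type are classical for plain RLS \cite{NG}.

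\begin{lemma}\label{le:gain}
Let $X_m=\x(m)\x^T(m)-\R$ and $\bH(n)=\hR^{-1}(n)\R-\bI$. The matrix $\R$ is positive definite. For every $s\ge2$, every integer interval $I$ and all $\mu\le\mu_0(s)$,
\[
\Big\|\sum_{m\in I}X_m\Big\|_s\le C_s|I|^{1/2},\qquad\limsup_{n\to\infty}\|\bH(n)\|_s\le C_s\sqrt\mu .
\]
\end{lemma}
\begin{proof}
Let $\mathcal F_m=\sigma(\nu(i):i\le m)$ and write $X_m=\sum_{j\ge0}X_{m,j}$, where $X_{m,j}=E[X_m|\mathcal F_{m-j}]-E[X_m|\mathcal F_{m-j-1}]$. Replacing $\nu(m-j)$ by an independent copy shows that $\|X_{m,j}\|_s\le C_s\sum_{k=0}^{N-1}|a_{j-k}|$, with $a_i=0$ for $i<0$. For fixed $j$ the $X_{m,j}$ are martingale differences in $m$. Burkholder's inequality and summation over $j$ give the first bound.

By \eqref{eq:P}, $\hR(n)-\R=\mu\sum_{m=0}^n\lambda^{n-m}X_m+\lambda^{n+1}(\mu\delta^{-1}\bI-\R)$. Summation by parts gives
\[
\limsup_n\|\hR(n)-\R\|_s\le C_s\mu^2\sum_{j\ge0}\lambda^j\sqrt{j+1}\le C_s\sqrt\mu .
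\]
Since $\bH=\hR^{-1}(\R-\hR)$, it remains to bound the moments of $\hR^{-1}(n)$.

Fix a unit vector $\theta$. Then $\theta^T\x(m)$ is the sum of an $\mathcal F_{m-N}$-measurable variable and $\sum_{i<N}(\sum_{k\le i}\theta_ka_{i-k})\nu(m-i)$. The latter has fourth moment at most $C$. Its variance is at least $c$, because its coefficients are obtained from $\theta$ by a triangular matrix with diagonal $a_0\neq0$. Hence $\R$ is positive definite, and the Paley--Zygmund inequality gives a $c_0>0$, independent of $\theta$, with
\[
\Pr\big((\theta^T\x(m))^2\ge c_0\,\big|\,\mathcal F_{m-N}\big)\ge c_0 .
\]
Let $L=\lceil1/\mu\rceil$. Going backwards from $n$, cut out $K=\lfloor(n+1)/(NL)\rfloor$ consecutive windows of length $NL$. Each contains $L$ of the times $n,n-N,n-2N,\dots$. Call a window bad if the above event occurs at fewer than $c_0L/2$ of them. By Azuma's inequality, this has probability at most $e^{-c_0^2L/8}$ given the earlier windows. So the number $J\le K$ of consecutive bad windows, counted from the latest one, satisfies $\Pr(J\ge i)\le e^{-c_0^2Li/8}$.

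For $\mu\le1/2$ we have $\lambda^{L}\ge e^{-3}$. Therefore $\theta^T\hR(n)\theta\ge\frac12c_0^2e^{-3N(J+1)}$ if $J<K$, and $\theta^T\hR(n)\theta\ge\mu\delta^{-1}e^{-3N(K+1)}$ if $J=K$. If $c_0^2L/8\ge3Ns+1$, it follows that
\[
\limsup_n\,\sup_\theta E\big[(\theta^T\hR(n)\theta)^{-s}\big]\le C_s .
\]
Finally, let $l_-\le l_+$ be the extreme eigenvalues of $\hR(n)$. We have $\theta^T\hR(n)\theta\le2l_-$ on a spherical cap of measure at least $c(l_-/l_+)^{N/2}$. Thus $l_-^{-s}\le C_sl_+^{N/2}\int(\theta^T\hR(n)\theta)^{-s-N/2}d\theta$. The Cauchy--Schwarz inequality and the last display, with $2s+N$ in place of $s$, complete the proof.
\end{proof}

The second lemma is deterministic. The use of a Lyapunov norm that is flat near the hyperplanes of discontinuity comes from the theory of the polyhedral Skorokhod problem \cite{DI,KV}. A related bound for piecewise constant subgradient flows is proved in \cite{STG}. Here we need a norm so close to the $\R$-norm that it still contracts in the presence of the concave part of the penalty.

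\begin{lemma}\label{le:stab}
Let $0\le\kappa\le(1-\eta)\lambda_{\min}(\R)$, $\e(0)={\bf 0}$ and $\e(j)=\lambda\e(j-1)+\mu\R^{-1}\f(j)$. Suppose that there are numbers $r(j)\ge0$ such that, for all $1\le j\le T$ and all $k$,
\begin{equation}\label{eq:hyp}
|e_k(j)|>r(j)\quad\Longrightarrow\quad\sgn(e_k(j))f_k(j)\le\kappa\big(|e_k(j)|+r(j)\big).
\end{equation}
Then $|\e(T)|\le C\max_{1\le j\le T}(1-\eta\mu/2)^{T-j}r(j)$, where $C$ depends only on $\R$ and $\eta$.
\end{lemma}
\begin{proof}
Dividing $\R,\f,\kappa$ by $\lambda_{\min}(\R)$, assume that $\lambda_{\min}(\R)=1$. With $|\y|_\R^2=\y^T\R\y$ and $\chi=|\R|^{1/2}$, we have $|\y|\le|\y|_\R\le\chi|\y|$. For $J\subset\{0,\dots,N-1\}$, let $\Pi_J$ be the $\R$-orthogonal projection onto $\{\y:y_k=0\text{ for }k\in J\}$. Put $t_0=0$, $t_i=t_N(6\chi)^{i-N}$ for $1\le i\le N$, and $c_i=(1-t_i^2)^{-1/2}$, where $t_N\in(0,1)$ is chosen so that $c_N=1+\eta/4$. Define the norm
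\[
V(\y)=\max_Jc_{|J|}|\Pi_J\y|_\R,\qquad\text{so that}\quad|\y|_\R\le V(\y)\le c_N|\y|_\R .
\]
Let $\y\ne{\bf 0}$, let $J$ attain the maximum, and put $\y'=\Pi_J\y$ and $i=|J|$. We claim that
\begin{equation}\label{eq:sign}
\sgn(y_k')\,y_k\ge\frac{t_1}{2\chi}|\y|_\R\qquad\text{for all }k\notin J .
\end{equation}
Normalize $|\y|_\R=1$ and write $d_J=|\y-\Pi_J\y|_\R$, so that $V(\y)^2=(1-d_J^2)/(1-t_i^2)$. Comparison with the empty set gives $d_J\le t_i$. Comparison with $J'=J\cup\{k\}$ gives $1-d_{J'}^2\le(1-t_{i+1}^2)/(1-t_i^2)$, and hence $d_{J'}\ge t_{i+1}-t_i$. Setting the $k$th coordinate of $\y'$ to zero shows that $d_{J'}\le d_J+\chi|y'_k|$. Therefore $|y'_k|\ge(t_{i+1}-2t_i)/\chi\ge2t_{i+1}/(3\chi)$, while $|y_k-y'_k|\le d_J\le t_{i+1}/(6\chi)$. This proves \eqref{eq:sign}.

Let $C_1=\max(2\chi/t_1,4\sqrt N/\eta)$, and suppose that $\y=\e(j)$ satisfies $|\y|_\R>C_1r(j)$. Only the coordinates $k\notin J$ contribute to $\y'^T\f(j)$. For these, \eqref{eq:sign} shows that $y_k$ and $y_k'$ have the same sign and that \eqref{eq:hyp} applies. Hence
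\[
\y'^T\f(j)\le\kappa|\y'|\big(|\y|+\sqrt Nr(j)\big)\le(1-\eta)(1+\eta/4)|\y'|_\R|\y|_\R .
\]
The linear functional $\phi(\z)=c_i\y'^T\R\z/|\y'|_\R$ satisfies $\phi\le V$ and $\phi(\y)=V(\y)$. Apply it to the recursion and use $(1-\eta)(1+\eta/4)^2\le1-\eta/2$ to get
\[
V(\e(j))\le\lambda V(\e(j-1))+\mu(1-\eta/2)V(\e(j)).
\]
This implies $V(\e(j))\le(1-\eta\mu/2)V(\e(j-1))$. If instead $|\e(j)|_\R\le C_1r(j)$, then $V(\e(j))\le c_NC_1r(j)$. The lemma follows by induction on $j$.
\end{proof}

Until the end of the proof of Theorem~\ref{th:law}, we take $\bb=\w^*-\w_0$ for part (a) and $\bb={\bf 0}$ for part (b). In both cases $|\bb|\le C\alpha\beta$. The noise that drives the filter will turn out to be
\[
\xi(m)=\x(m)v(m)-X_m\bb .
\]
To approximate it we use a theorem of G\"otze and Zaitsev \cite{GZ}, in the following special case of the form quoted in \cite[Proposition 6.3]{KW}.

\smallskip
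\noindent\emph{Let $\zeta_1,\dots,\zeta_T$ be independent centered random vectors, and let $L=\sum_iE|\zeta_i|^q<\infty$. Split $\{1,\dots,T\}$ into $K\ge3$ consecutive blocks. Suppose that the covariance matrix of every block sum has its eigenvalues in $[c'\omega^2,C'\omega^2]$, where $\omega=L^{1/q}/\log K$, and that $K^{1/2}(\log K)^{q+3}\sum_{i\in I}E|\zeta_i|^q\le L$ for every block $I$. Then the $\zeta_i$ can be coupled with independent centered Gaussian vectors $\zeta_i'$ of the same covariances so that}
\begin{equation}\label{eq:GZ}
\Pr\Big(\max_{j\le T}\Big|\sum_{i\le j}(\zeta_i-\zeta_i')\Big|\ge t\Big)\le CLt^{-q},\qquad t>0,
\end{equation}
\emph{where $C$ depends only on $q,c',C'$ and the dimension.}
\smallskip

The next proof also borrows the dyadic scheme of \cite{KMT}, and the device of conditioning on separating blocks from \cite{BLW,KW}.

\begin{lemma}\label{le:couple}
There is a matrix $\Gamma$ with $|\Gamma|\le C(1+|\bb|)^2$ such that, for every $T$, the sequence $\xi$ can be coupled with a Brownian motion $B$ of covariance $\Gamma$ per unit time so that
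\[
\Big\|\max_{j\le T}|\Delta(j)|\Big\|_p\le C(1+|\bb|)T^{1/p},\qquad\Delta(j)=\sum_{m=1}^j\xi(m)-B(j).
\]
In case (a), $\Gamma_{kk}=\sigma_x^2\sigma_k^2$. In case (b), $\Gamma=\sigma_v^2\R$.
\end{lemma}
\begin{proof}
\emph{Step 1: conditionally independent vectors.} Let $\zeta_1,\zeta_2,\dots$ be independent and centered conditionally on a $\sigma$-field $\mathcal A$. Put $Q_i=E[\zeta_i\zeta_i^T|\mathcal A]$ and $\Lambda_i=E[|\zeta_i|^q|\mathcal A]$. Suppose that $EQ_i=Q$, and that for all $s\ge2$, all $i$ and all intervals $I$,
\begin{equation}\label{eq:cond}
\|\Lambda_i\|_s\le C_s,\qquad\Big\|\sum_{i\in I}(Q_i-Q)\Big\|_s\le C_s|I|^{1/2}.
\end{equation}
We show that there is a Brownian motion $B$ of covariance $Q$, independent of $\mathcal A$, with $\|\max_{j\le T}|\sum_{i\le j}\zeta_i-B(j)|\|_p\le CT^{1/p}$. It suffices to couple the conditional law of the partial sums with the Wiener law. Optimal couplings can then be selected measurably \cite[Corollary 5.22]{Villani}, and $B$ is independent of $\mathcal A$ because its conditional law is fixed.

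The $\zeta_i$ lie in the range of $Q$, so we may assume $Q=\bI$. We may also take $T$ to be a large power of two. Put $Q_I=\sum_{i\in I}Q_i$ and fix a small $\varepsilon'>0$. Consider the event in $\mathcal A$ on which
\[
\Lambda_i\le T^{\varepsilon'},\qquad\big|Q_I-|I|\,\bI\big|\le T^{\varepsilon'}|I|^{1/2}
\]
for all $i\le T$ and all intervals $I\subset[1,T]$. By \eqref{eq:cond}, its complement has probability $O(T^{-s})$ for every $s$. On the complement any coupling contributes $O(1)$ to the error, by H\"older's inequality. We now work conditionally on $\mathcal A$, on the good event.

Here $L=\sum_i\Lambda_i$ satisfies $cT\le L\le T^{1+\varepsilon'}$, the lower bound coming from Jensen's inequality. Let $\ell$ be the largest power of two not exceeding $L^{2/q}/\log^2T$, and use $K=T/\ell$ blocks of length $\ell$. For small $\varepsilon'$, both $\ell$ and $K$ exceed $T^{4\varepsilon'}$. Hence $\log K\asymp\log T$, the block covariances lie between $\ell\bI/2$ and $2\ell\bI$, and $K^{1/2}(\log K)^{q+3}\ell T^{\varepsilon'}=o(L)$. So \eqref{eq:GZ} replaces the $\zeta_i$ by Gaussian vectors $\zeta_i'$ of covariance $Q_i$, with $L^p$ error at most $CT^{(1+\varepsilon')/q}$.

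Write $\zeta'_I$ for the sum over $I$, and $B_I$ for the corresponding increment of $B$. We generate both from common independent standard normal vectors $Z,Z_I$. For $I=[1,T]$ put $\zeta'_I=Q_I^{1/2}Z$ and $B_I=\sqrt TZ$. For a dyadic interval $I$ of length at least $2\ell$, with halves $I'$ and $I''$, put
\[
\zeta'_{I'}=Q_{I'}Q_I^{-1}\zeta'_I+(Q_{I'}^{-1}+Q_{I''}^{-1})^{-1/2}Z_I,\qquad B_{I'}=\tfrac12B_I+\tfrac12|I|^{1/2}Z_I,
\]
and obtain the values on $I''$ by subtraction. These are the correct Gaussian conditional laws. Inside the blocks, complete both processes according to their conditional laws. On the good event,
\[
|Q_{I'}Q_I^{-1}-\tfrac12\bI|\le CT^{\varepsilon'}|I|^{-1/2},\qquad
\big|(Q_{I'}^{-1}+Q_{I''}^{-1})^{-1/2}-\tfrac12|I|^{1/2}\bI\big|\le CT^{\varepsilon'}.
\]
Hence $\|\zeta'_{I'}-B_{I'}\|_s\le\frac12\|\zeta'_I-B_I\|_s+C_sT^{\varepsilon'}$, and likewise for $I''$. By induction, all these differences have $L^s$ norm at most $C_sT^{\varepsilon'}$. Each $[1,j]$ is a union of $O(\log T)$ such intervals and part of one block, so $\|\zeta'_{[1,j]}-B(j)\|_s\le C_s(T^{\varepsilon'}\log T+\sqrt\ell)$. Taking the maximum over $j$ costs a factor $T^{1/s}$. Since $\sqrt\ell\le T^{(1+\varepsilon')/q}$ and $p<q$, the total error is at most $CT^{1/p}$ for $s$ large and $\varepsilon'$ small. Gluing the two couplings finishes this step.

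\emph{Step 2: case (b).} Apply Step 1 to $\zeta_i=\x(i)v(i)$, with $\mathcal A$ generated by the input. Condition \eqref{eq:cond} follows from Lemma~\ref{le:gain}.

\emph{Step 3: case (a).} We approximate the partial sums of the pair $(\x(m)v(m),X_m)$, which does not involve $\bb$, and then apply the linear map that gives $\xi(m)$. This map has norm at most $C(1+|\bb|)$.

Let $S_i=(x(m):(i-1)N<m\le iN)$ and $\mathcal A=\sigma(S_0,S_2,S_4,\dots)$. Let $U_i$ be the sum of the pairs over $(2i-2)N<m\le2iN$. The first half of this sum involves the input only through $S_{2i-2},S_{2i-1}$, and the second half only through $S_{2i-1},S_{2i}$. So the $U_i$ are independent given $\mathcal A$, and $E[U_i|\mathcal A]=\phi_1(S_{2i-2})+\phi_2(S_{2i})$ with centered polynomials $\phi_1,\phi_2$. With $\zeta_i=U_i-E[U_i|\mathcal A]$,
\[
\sum_{i\le j}U_i=\sum_{i\le j}\zeta_i+\sum_{i\le j}(\phi_1+\phi_2)(S_{2i})+\phi_1(S_0)-\phi_1(S_{2j}).
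\]
For these $\zeta_i$, the variables $Q_i$ and $\Lambda_i$ are polynomially bounded functions of $(S_{2i-2},S_{2i})$. They are stationary and 1-dependent with all moments finite, so \eqref{eq:cond} holds. Step 1 approximates the first sum by a Brownian motion independent of $\mathcal A$. The second sum has i.i.d.\ terms. Step 1, with the trivial $\sigma$-field, approximates it by a Brownian motion generated from $\mathcal A$ and fresh randomness. The two motions are independent, so their sum, with time rescaled by $2N$, is a Brownian motion. The boundary terms and incomplete blocks contribute a maximum of $O(T)$ variables bounded in $L^p$, whose $L^p$ norm is $O(T^{1/p})$.

The covariance $\Gamma$ so obtained does not depend on $T$. As the error is $o(\sqrt T)$, we have $\Gamma=\lim T^{-1}\operatorname{Cov}(\sum_{m\le T}\xi(m))$. Shifting indices shows that $\sum_{m\le T}\xi_k(m)$ differs by a bounded number of terms from
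\[
\sum_{m\le T}\Big[x(m-k)v(m)-b_k\big(x^2(m)-\sigma_x^2\big)-\sum_{l=1}^{N-1}(b_{k-l}+b_{k+l})x(m)x(m-l)\Big].
\]
All terms here are mutually uncorrelated, which gives $\Gamma_{kk}=\sigma_x^2\sigma_k^2$.
\end{proof}

For $h>0$, let $g_h$ and $\rho_h$ be the convolutions of $g$ and $\rho$ with a smooth probability density supported in $[-h,h]$. Then $g_h=-\rho_h'$ is smooth and Lipschitz, so the equation
\begin{equation}\label{eq:sde}
dY=\mu\big[-Y+\beta\R^{-1}g_h(\w_0+Y)\big]dt+\mu\R^{-1}dB
\end{equation}
has a unique strong solution. Here $B$ has covariance $\Gamma$, and $Y(0)$ is independent of $B$.

\begin{lemma}\label{le:compare}
Let $T=\lceil\mu^{-1-\varepsilon}\rceil$, $A=1+\alpha\beta$ and $\sup_t\|Y(t)-\bb\|_p\le M$. For $\mu\le\mu_0$,
\[
\mathsf d:=\limsup_{n\to\infty}\W_p(\tw(n),Y(T))\le C\mu^{-\vartheta}\big(\sqrt\mu\,M+\mu A\big)+Ch,
\]
where $C$ and $\mu_0$ do not depend on $h$.
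\end{lemma}
\begin{proof}
Multiplying \eqref{eq:alg} by $\hR(n)$ gives, as in \cite[eq.~(12)]{Gao},
\[
\hR(n)\tw(n)=\lambda\hR(n-1)\tw(n-1)+\mu\big[\x(n)v(n)+\beta g(\w(n-1))\big].
\]
Put $\z(n)=\R^{-1}\hR(n)(\tw(n)-\bb)$ and $\y(n)=\z(n)+\bb$. Using \eqref{eq:P}, we obtain the exact relations
\begin{equation}\label{eq:y}
\y(n)=\lambda\y(n-1)+\mu\R^{-1}\big[\xi(n)+\beta g(\w(n-1))\big],\qquad\tw(n)=\y(n)+\bH(n)\z(n).
\end{equation}
Minkowski's inequality gives $\limsup_n\|\z(n)\|_q\le CA$. In particular $Z=\limsup_n\|\z(n)\|_p$ is finite. Let $1/s=1/p-1/q$. Lemma~\ref{le:gain}, with a sufficiently high moment, shows that $|\bH(n)|1\{|\bH(n)|>\mu^{1/2-\varepsilon}\}$ has $L^s$ norm at most $C\mu$ for large $n$. By H\"older's inequality,
\begin{equation}\label{eq:Hz}
\limsup_n\|\bH(n)\z(n)\|_p\le\mu^{1/2-\varepsilon}Z+C\mu A .
\end{equation}

Relabel the times $n-T,\dots,n$ as $0,\dots,T$. Since $\xi$ is stationary, we can drive \eqref{eq:sde} by the Brownian motion of Lemma~\ref{le:couple}, on an extension of the probability space. Let $\omega(j)=\sup_{j-1\le t\le j}|Y(t)-Y(j-1)|$. By \eqref{eq:sde}, $\|\omega(j)\|_p\le C\mu(M+A)$. Integrating \eqref{eq:sde} over $[j-1,j]$ and subtracting from \eqref{eq:y} gives $\y(j)-Y(j)=\e(j)+\bu(j)$, where $\e(0)={\bf 0}$, $\bu(0)=\y(0)-Y(0)$, and
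\begin{align*}
\e(j)&=\lambda\e(j-1)+\mu\R^{-1}\f(j),\qquad\f(j)=\beta\int_{j-1}^j\big[g(\w(j-1))-g_h(\w_0+Y(t))\big]dt,\\
\bu(j)&=\lambda\bu(j-1)+\mu\R^{-1}\big[\Delta(j)-\Delta(j-1)\big]+\mu\int_{j-1}^j\big[Y(t)-Y(j-1)\big]dt .
\end{align*}
Define, with maxima over the window,
\[
\Xi=\mu\max_j|\Delta(j)|+\max_j\omega(j)+\max_j|\bH(j)\z(j)|+\mu\alpha\beta+h .
\]
Summation by parts gives $|\bu(j)|\le\lambda^j|\bu(0)|+C\Xi$. Since $|\f(j)|\le C\alpha\beta$, we have $|\e(j)|\le C\alpha\beta$, and therefore $|\e(j)-\e(j-1)|\le C\mu\alpha\beta$. For $t\in[j-1,j]$,
\[
\tw(j-1)-Y(t)-\e(j)=\bH(j-1)\z(j-1)+\bu(j-1)+[\e(j-1)-\e(j)]+[Y(j-1)-Y(t)].
\]
The norm of this vector is at most $r(j)-h$, where $r(j)=\lambda^{j-1}|\bu(0)|+C\Xi$.

Now $f_k(j)/\beta$ is an average of the differences $g(w_k(j-1))-g(w_{0,k}+Y_k(t)+t')$ over $t\in[j-1,j]$ and $|t'|\le h$. If $|e_k(j)|>r(j)$, the difference of the two arguments has the sign of $e_k(j)$ and modulus at most $|e_k(j)|+r(j)$. By \eqref{eq:g}, condition \eqref{eq:hyp} holds with $\kappa=\beta\alpha^2$. Lemma~\ref{le:stab} and the bound $(1-\eta\mu/2)^{T-1}\le C\mu$ yield
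\[
|\tw(T)-Y(T)|\le|\e(T)|+|\bu(T)|+|\bH(T)\z(T)|\le C\big(\mu|\bu(0)|+\Xi\big).
\]
Take $L^p$ norms and let $n\to\infty$. We have $\limsup\|\bu(0)\|_p\le Z+M$. The first maximum in $\Xi$ is bounded by Lemma~\ref{le:couple}. Each of the other two is at most $(T+1)^{1/p}$ times the largest $L^p$ norm of its terms. With \eqref{eq:Hz} and $T^{1/p}\mu^{-\varepsilon}\le C\mu^{-\vartheta}$, we get
\begin{equation}\label{eq:boot}
\mathsf d\le C\mu^{-\vartheta}\big[\sqrt\mu\,(Z+M)+\mu A\big]+Ch .
\end{equation}
On the other hand, $\z=\tw-\bb-\bH\z$, so \eqref{eq:W} and \eqref{eq:Hz} give $Z\le\mathsf d+M+\mu^{1/2-\varepsilon}Z+C\mu A$. Thus $Z\le2(\mathsf d+M)+C\mu A$ for small $\mu$. Insert this in \eqref{eq:boot}. Since $\vartheta<1/2$, the term $C\mu^{1/2-\vartheta}\mathsf d$ can be absorbed in the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
Let $X$ have density proportional to $e^{-U}$ in dimension at most $N$, where $U$ is $m$-strongly convex with minimizer $X^*$. Integration by parts gives
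\[
mE|X-X^*|^p\le E\big[|X-X^*|^{p-2}(X-X^*)^T\nabla U(X)\big]\le(N+p-2)E|X-X^*|^{p-2},
\]
and hence
\begin{equation}\label{eq:conc}
\|X-X^*\|_p^2\le(N+p-2)/m .
\end{equation}
Let $F^h,F_k^h,\G^h,\G^h_k$ be defined with $\rho_h$ in place of $\rho$, keeping $\sigma_k$ unchanged. Since $|\rho_h-\rho|\le\alpha h$, these laws converge to $\G$ and $\G_k$ in $\W_p$ as $h\to0$. Put $W=\w_0+Y$.

(a) Here $\R=\sigma_x^2\bI$, so each coordinate solves its own scalar equation $dW_k=\mu\sigma_x^{-2}[-(F_k^h)'(W_k)dt+dB_k]$. Since $B_k$ has variance $\sigma_x^2\sigma_k^2$ per unit time, this Langevin equation has invariant law $\G_k^h$. Start from the product of these laws. Then $W_k(t)$ has law $\G_k^h$ for all $t$, although the coordinates may become dependent. We can take $M=\sum_k\|W_k(0)-w_k^*\|_p$. By \eqref{eq:conc} and $\sigma_k\le CA$, its limit as $h\to0$ is at most $CA\sqrt\mu$. Apply Lemma~\ref{le:compare}, take the $k$th marginal, and let $h\to0$.

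(b) Here $dW=\mu\R^{-1}[-\nabla F^h(W)dt+dB]$ and $\Gamma=\sigma_v^2\R$. With $U=2F^h/(\mu\sigma_v^2)$, the generator is $\frac12\mu^2\sigma_v^2e^{U}\nabla\cdot(e^{-U}\R^{-1}\nabla)$, so $\G^h$ is invariant. Start from this law. As $h\to0$, $M=\|Y(0)\|_p$ tends to $\|X-\w_0\|_p$, where $X$ has law $\G$. By \eqref{eq:conc},
\[
\|X-\w_0\|_p\le\|X-\w^*\|_p+|\w^*-\w_0|\le2\|X-\w^*\|_p+\sqrt{D_\G}\le C\sqrt\mu+\sqrt{D_\G}.
\]
Lemma~\ref{le:compare} with $h\to0$ gives the claim.
\end{proof}

\subsection{Convergence in Mean}
From now on, a formula for a moment at $n=\infty$ is asserted for every limit point of that moment as $n\to\infty$. We do not claim that the limit point is unique. The symbols $O$, $o$ and $\sim$ refer to $\mu\to0$, with constants that may depend on the quantities held fixed.

Let the input be white. We divide the taps into large, small, erased and zero ones:
\begin{align*}
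\largeset&=\{k:|w_{0,k}|>1/\alpha\},&\smallset&=\{k:\alpha\beta/\sigma_x^2<|w_{0,k}|<1/\alpha\},\\
\erasedset&=\{k:0<|w_{0,k}|<\alpha\beta/\sigma_x^2\},&\zeroset&=\{k:w_{0,k}=0\}.
\end{align*}
Solving $0\in\partial F_k(w_k^*)$ gives the usual thresholding rule of the minimax concave penalty \cite{Zhang},
\begin{equation}\label{eq:b}
b_k=\begin{cases}0,&k\in\largeset,\\[2pt]\dfrac{\beta\,g(w_{0,k})}{\sigma_x^2-\beta\alpha^2},&k\in\smallset,\\[6pt]-w_{0,k},&k\in\erasedset\cup\zeroset,\end{cases}
\end{equation}
extended by continuity to the two boundary values of $|w_{0,k}|$.

\begin{theorem}\label{th:mean}
Let assumptions 1--3 hold with white input, and fix $\alpha$, $\beta>0$ and $\w_0$. For $k$ in any of the four sets,
\[
E[\tilde w_k(\infty)]=b_k+O(\mu^{1-\vartheta}).
\]
At the two boundary values the same holds with error $O(\sqrt\mu)$.
\end{theorem}
\begin{proof}
By \eqref{eq:W} and Theorem~\ref{th:law}(a), it suffices to find the mean of $\G_k$. We may replace $F_k$ by any strongly convex function that agrees with it on a fixed neighborhood of $w_k^*$. This changes the first two moments by $O(e^{-c/\mu})$. Indeed, after subtracting $F_k(w_k^*)$, both normalizing integrals are at least $c\mu$, and the integrals outside the neighborhood are exponentially small.

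For $k\in\largeset$ and $k\in\smallset$, the function $F_k$ is quadratic near $w_k^*$, with second derivative $\sigma_x^2$ and $\sigma_x^2-\beta\alpha^2$ respectively. So $\G_k$ may be replaced by a normal law with mean $w_k^*$.

For $k\in\erasedset\cup\zeroset$ we have $w_k^*=0$ and $F_k(t)-F_k(0)\ge(\alpha\beta-\sigma_x^2|w_{0,k}|)|t|$. Hence $\int t^2\G_k(dt)=O(\mu^2)$.

The boundary cases follow from \eqref{eq:conc}.
\end{proof}

This proves the formula of \cite[Theorem 1]{Das} on $\largeset\cup\smallset$ and evaluates the term left implicit there for $\zeroset$. On $\erasedset$, which \cite{Das} counts among the small taps, that formula fails.

\section{Steady State Mean Square Performance}
We begin with white input. Put
\[
\tau_k^2=\frac{\mu\sigma_k^2}{2(\sigma_x^2-\beta\alpha^2)},\qquad\psi(t)=1+t^2-\frac{t\,e^{-t^2/2}}{\int_t^\infty e^{-s^2/2}ds}.
\]
The number $\psi(t)$ is the second moment of the density proportional to $e^{-s^2/2-t|s|}$, as one sees by completing the square. So $\psi$ is positive and continuous, $\psi(0)=1$, and $t^2\psi(t)\to2$ as $t\to\infty$.

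\begin{theorem}\label{th:white}
Let assumptions 1--3 hold with white input, and fix $\alpha$ and $\w_0$. If $\beta>0$ is fixed, then
\begin{align}
E[\tilde w_k^2(\infty)]&=\frac{\mu\sigma_k^2}{2\sigma_x^2}\big(1+O(\mu^{1/2-\vartheta})\big),&&k\in\largeset,\label{eq:DL}\\
E[(\tilde w_k(\infty)-b_k)^2]&=\tau_k^2\big(1+O(\mu^{1/2-\vartheta})\big),&&k\in\smallset,\label{eq:DS}\\
E[w_k^2(\infty)]&=O(\mu^{2-2\vartheta}),&&k\in\erasedset\cup\zeroset.\label{eq:DE}
\end{align}
If instead $\beta=o(\mu^\vartheta)$, then \eqref{eq:DL} and \eqref{eq:DS} remain valid, and
\begin{equation}\label{eq:D0}
E[\tilde w_k^2(\infty)]=\tau_k^2\,\psi\Big(\frac{2\alpha\beta\tau_k}{\mu\sigma_k^2}\Big)\Big(1+O\big(\mu^{-\vartheta}(\sqrt\mu+\beta)\big)\Big),\qquad k\in\zeroset .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:W} and Theorem~\ref{th:law}(a), the root mean square of $w_k(\infty)-w_k^*$ differs from its value under $\G_k$ by $O(\mu^{1-\vartheta})$.

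For $k\in\largeset$ and $k\in\smallset$, the normal laws found in the proof of Theorem~\ref{th:mean} have variances $\mu\sigma_k^2/(2\sigma_x^2)$ and $\tau_k^2$. Both are of order $\mu$, which gives \eqref{eq:DL} and \eqref{eq:DS}. The neighborhood used there can be kept fixed as $\beta\to0$. The bound $\int t^2\G_k(dt)=O(\mu^2)$ from the same proof gives \eqref{eq:DE}.

For $k\in\zeroset$ and $|t|\le1/\alpha$,
\[
\frac{2F_k(t)}{\mu\sigma_k^2}=\frac{t^2}{2\tau_k^2}+\frac{2\alpha\beta|t|}{\mu\sigma_k^2}.
\]
Extending this formula to all $t$ changes the second moment by $O(e^{-c/\mu})$, uniformly in $\beta$. The second moment then equals the main term of \eqref{eq:D0}. Since $\psi(t)\asymp1/(1+t^2)$, its square root is of order $\mu/(\sqrt\mu+\beta)$. This gives the stated relative error.
\end{proof}

We compare these values with \cite[Theorem 2]{Das}. For the large and small taps, that theorem has $\sigma_v^2$ in place of $\sigma_k^2$. When $\beta$ is fixed and $\bb\ne{\bf 0}$, the ratio $\sigma_k^2/\sigma_v^2$ does not depend on $\lambda$, and it can be arbitrarily large at high signal-to-noise ratio. The excess comes from the fluctuation of $\bP(n)$. The cross terms $2b_{k-l}b_{k+l}$ in \eqref{eq:sk} come from the delay line, and would be absent for independent regressors.

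For the zero taps, let $\sqrt\mu\ll\beta\ll\mu^\vartheta$. Then \eqref{eq:D0} gives
\begin{equation}\label{eq:laplace}
E[\tilde w_k^2(\infty)]\sim\frac{\mu^2\sigma_v^4}{2\alpha^2\beta^2}.
\end{equation}
In the notation of \cite{Das}, $b_\omega\sim\sqrt{2/\pi}\,\alpha\beta/\sigma_x^2$ and $-c_\omega\sim\mu\sigma_v^2/(2\sigma_x^2)$. The value predicted there is therefore $\omega^2\sim(c_\omega/b_\omega)^2\sim\pi\mu^2\sigma_v^4/(8\alpha^2\beta^2)$, and the true value is $4/\pi$ times as large. For fixed $\beta$ we obtain only the bound \eqref{eq:DE} on the zero taps, and not their leading constant.

We now turn to general inputs. Let $\R_{LL}$ be the submatrix of $\R$ indexed by $\largeset$.

\begin{theorem}\label{th:color}
Let assumptions 1--3 hold.

(a) If $\max_k|w_{0,k}|\ge\sqrt\mu$ and $\mu\le\mu_0$, then, with constants independent of $\alpha,\beta$ and $\w_0$,
\[
\Big|\sqrt{D(\infty)/D_\G}-1\Big|\le C(1+\alpha\beta)\mu^{1/2-\vartheta}.
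\]

(b) Fix $\alpha$ and $\w_0$, and suppose that every tap lies in $\largeset\cup\zeroset$. If $\beta/\sqrt\mu\to\infty$, then
\[
D(\infty)=\frac{\mu\sigma_v^2}{2}\operatorname{tr}\big(\R_{LL}^{-1}\big)+o(\mu).
\]
If also $\beta=o(\mu^\vartheta)$, then \eqref{eq:laplace} holds for every $k\in\zeroset$, whatever the spectrum of the input.
\end{theorem}
\begin{proof}
(a) By \eqref{eq:W} and Theorem~\ref{th:law}(b), it suffices to show that $D_\G\ge c\mu$. By symmetry, assume $w_{0,k}\ge\sqrt\mu$. Let $S=\{\w:|w_k-w_{0,k}|<\sqrt\mu/4\}$, and let ${\bf s}$ be $\sqrt\mu/2$ times the $k$th unit vector. Since $\rho$ is concave on $(0,\infty)$,
\[
F(\w+{\bf s})+F(\w-{\bf s})-2F(\w)\le\sigma_x^2\mu/4,\qquad\w\in S .
\]
By the inequality of arithmetic and geometric means, $\G(S+{\bf s})+\G(S-{\bf s})\ge2e^{-\sigma_x^2/(4\sigma_v^2)}\G(S)$. The three sets are disjoint. Hence $1-\G(S)\ge c$, and $D_\G\ge c\mu/16$.

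(b) In \eqref{eq:G}, substitute $w_k=w_{0,k}+\sqrt\mu\,u_k$ for $k\in\largeset$ and $w_k=(\mu/\beta)u_k$ for $k\in\zeroset$. Since $\sqrt\mu/\beta\to0$, for each $\bu$,
\[
\frac{F(\w)-F(\w_0)}{\mu}\longrightarrow\tfrac12\bu_L^T\R_{LL}\bu_L+\alpha\sum_{k\in\zeroset}|u_k| .
\]
For all $t$ we have $\rho(t)\ge\alpha|t|-\alpha^2t^2/2$, and $\rho(t)\ge\rho(w_{0,k})-\alpha^2(t-w_{0,k})^2/2$ if $k\in\largeset$. With assumption 3, the left side is therefore at least $\frac12\eta\lambda_{\min}(\R)|\bu_L|^2+\alpha\sum_{k\in\zeroset}|u_k|$. By dominated convergence, the second moments of $\bu$ converge to those of the limit law. Under that law, $\bu_L$ is centered normal with covariance $\frac12\sigma_v^2\R_{LL}^{-1}$, and each $u_k$, $k\in\zeroset$, is a centered Laplace variable with variance $\sigma_v^4/(2\alpha^2)$. In particular $D_\G=O(\mu)$, so the error in Theorem~\ref{th:law}(b) is $O(\mu^{1-\vartheta})$. This is $o(\sqrt\mu)$, and it is $o(\mu/\beta)$ when $\beta=o(\mu^\vartheta)$. Both claims follow from \eqref{eq:W}.
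\end{proof}

The value in (b) is the classical leading term of the MSD of an RLS filter run on the true support alone. For white input it is the fraction $|\largeset|/N$ of the MSD of plain RLS, a ratio predicted by the approximate model of \cite[Corollary 4.3]{Muk}.

Finally, we show that the bounds are essentially the best possible. The noise in each example has all moments.

\begin{proposition}\label{pr:sharp}
(a) In Theorem~\ref{th:law}(a), $\mu^{1-\vartheta}$ cannot be replaced by $o(\mu)$.

(b) In Theorem~\ref{th:color}(a), $\mu^{1/2-\vartheta}$ cannot be replaced by $o(\sqrt\mu)$.

(c) For every $\kappa>1$, there is an example satisfying assumptions 1 and 2 with $\beta\alpha^2=\kappa\lambda_{\min}(\R)$, in which $D_\G\to0$ while $D(\infty)$ stays bounded away from zero.
\end{proposition}
\begin{proof}
Take $N=1$ and denote the unknown tap by $w_0$. In (a) and (c), let $x(n)$ and $v(n)$ be independent random signs, $\delta=\mu$ and $w(-1)=0$. Then $\bP(n)=\mu$ for all $n$, and
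\[
w(n)=\lambda w(n-1)+\mu\big[w_0+x(n)v(n)+\beta g(w(n-1))\big].
\]

(a) Take $w_0=0$, $\alpha=1/2$ and $\beta=2$. Since $x(n)v(n)$ is independent of $w(n-1)$, we have $E[w^2(n)]\ge\mu^2$. By the computation in the proof of Theorem~\ref{th:white}, the second moment of $\G_0$ is asymptotic to $\mu^2/2$. By \eqref{eq:W}, the distance is at least $(1-2^{-1/2}-o(1))\mu$.

(b) Let $x(n)$ and $v(n)$ be i.i.d.\ standard normal, and take $\alpha=1/2$, $\beta=2$ and $w_0=1$. For $|t|\le2$ we have $F(t)-F(0)=t^2/4+2\max(-t,0)$. So $w^*=0$, $b_0=-1$ and $\sigma_0^2=3$. After division by $\sqrt\mu$, the laws $\G$ and $\G_0$ converge with their moments to half-normal laws of scales $1$ and $\sqrt3$. Hence $D_\G=1-2\sqrt{2\mu/\pi}+o(\sqrt\mu)$, while Theorem~\ref{th:law}(a) gives $D(\infty)=1-2\sqrt{6\mu/\pi}+o(\sqrt\mu)$.

(c) Put $\beta=\kappa/\alpha^2$ and $w_0=\alpha\beta-2$, with $\alpha$ so small that $w_0>\sqrt\beta$. Then $w_0>1/\alpha$, both $F(0)$ and $F(1/\alpha)$ exceed $F(w_0)=\beta/2$, and $F$ is concave on $[0,1/\alpha]$ and decreasing on $(-\infty,0]$. So $w_0$ is the unique global minimizer of $F$, and $D_\G\to0$.

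Let $2\mu\alpha\beta\le\min(1/\alpha,1/\kappa)$. We show by induction that $w(n)\le2\mu\alpha\beta$. If $w(n-1)\le0$, then $w(n)\le\mu(w_0+1+\alpha\beta)\le2\mu\alpha\beta$. If $0<w(n-1)\le2\mu\alpha\beta$, then $\beta g(w(n-1))\le1-\alpha\beta$, so the bracket in the recursion is nonpositive and $w(n)\le w(n-1)$. Hence $D(n)\ge(w_0-2\mu\alpha\beta)^2$ for all $n$.
\end{proof}

\end{document}
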